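# When Does LTE-U Improve Social Welfare? Price Competition with Multiple WiFi Entrants

Claude

*Autonomous unpublished manuscript*

**Abstract**—LTE-U lets a licensed service provider occupy part of an unlicensed band for part of the time. Wang and Berry modeled an incumbent that uses it against several WiFi entrants, with concave demand and convex congestion. Their main welfare theorem states that LTE-U raises social welfare when the unlicensed band is small enough and lowers it when the band is large enough. We show that the first half fails for some polynomial congestion cost at every duty cycle and spectrum share in $(0,1)$. For twice continuously differentiable congestion, we give the necessary and sufficient condition for it to hold for all concave demands. Under this condition we replace "small enough" by an explicit inequality, and we make "large enough" explicit without it. For polynomial congestion of bounded degree with nonnegative coefficients, we find exactly which LTE-U parameters guarantee the condition. For power congestion, we show that linear demand is the least favorable to LTE-U among the concave demands consistent with a given pre-adoption equilibrium. For linear congestion, the welfare effect changes sign exactly once under linear demand, but can change sign arbitrarily often under concave demand.

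## I. Introduction

A wireless service provider (SP) with licensed spectrum can use LTE-U to extend its service into a band occupied by WiFi. LTE-U follows a duty cycle, and WiFi loses part of the band while the cycle is on. The technology therefore improves one SP's service and degrades that of its competitors. A regulator would like to know when the net effect is positive.

We study this question in the model of Wang and Berry [1]. An incumbent with licensed bandwidth $B$ competes in price with at least two entrants, who share an unlicensed band of width $W$. With LTE-U, the incumbent takes a fraction $\beta$ of that band for a fraction $\alpha$ of the time. The general welfare result for this market is [1, Theorem 4.4]. It states that, for concave demand and convex congestion, LTE-U raises welfare for all sufficiently small $W$ and lowers it for all sufficiently large $W$. It locates neither range and does not address the bandwidths in between.

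Our main result, Theorem 3.1, is an exact and quantitative replacement for that statement. Let $\delta(y)$ be the WiFi traffic per unit bandwidth that LTE-U displaces at delivered price $y$. For twice continuously differentiable congestion, the small-$W$ conclusion holds for all concave demands *if and only if* $\delta(y)/y$ is nonincreasing. In that case welfare rises whenever WiFi traffic is below an explicit fraction of the incumbent's traffic. The large-$W$ conclusion needs no condition on $\delta$ and holds above an explicit bandwidth. These results allow kinks in demand and multiple equilibria.

The condition on $\delta$ cannot be dropped. At $\alpha=\beta=1/2$ it holds for every cubic congestion cost with nonnegative coefficients, but fails for $g(t)=t+t^4$. Thus [1, Theorem 4.4] is false in its stated generality. We also correct the companion statement on customer surplus.

We then turn to intermediate bandwidths. For power congestion, the welfare effect under a concave demand is at least the effect under its tangent line at the pre-adoption equilibrium. For linear congestion this gives a closed-form sufficient condition for a welfare gain, which is also necessary when demand is linear.

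The closest earlier work besides [1] is that of Nguyen et al. [2], who developed the model without LTE-U and showed that adding unlicensed spectrum can reduce welfare. Bundled licensed and unlicensed service is studied in [3]. An explicit range of welfare gains is given in [1, Theorem 4.3] for linear congestion and identical customer valuations. The entrants here act as a competitive fringe, so LTE-U resembles the cost-raising strategies of Salop and Scheffman [4]. The idea that both the level and the slope of fringe supply matter comes from that literature. Finding a worst case by linearizing at an equilibrium is familiar from efficiency analysis [5], and welfare bounds over classes of demand curves are studied in [6]. Our customer surplus argument is a standard increasing-differences comparison, as in [7].

Section II sets up the model and Section III gives the main theorem. Sections IV and V examine the roles of the LTE-U parameters and of demand. Section VI works through an example, and Section VII concludes. All proofs are in the appendices.

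## II. System Model

The inverse demand $P$ is continuous, concave and strictly decreasing, from $P(0)=T$ down to zero. We work with its inverse $D$, which is concave and strictly decreasing on $[0,T]$ with $D(T)=0$. We call such a $D$ a *concave demand*. A number $s$ is a *slope* of $D$ at $y$ if $D(z)\le D(y)-s(z-y)$ for all $z$. If $s$ and $\hat s$ are slopes at $y<\hat y$, then
$$s\le \hat s,\qquad D(y)+sy\le D(\hat y)+\hat s\hat y. \tag{1}$$

A band carrying $t$ customers per unit bandwidth has congestion cost $g(t)$. Throughout, $g:[0,\infty)\to[0,\infty)$ is convex, strictly increasing and twice continuously differentiable on $(0,\infty)$, with $g(0)=0$. We take $B,W>0$ and $\alpha,\beta\in(0,1)$. A hat marks a quantity under LTE-U.

When the incumbent serves a mass $x$, its customers' total congestion cost is
$$C(x)=xg\Big(\frac xB\Big),\qquad \hat C(x)=\alpha x g\Big(\frac{x}{B+\beta W}\Big)+(1-\alpha)xg\Big(\frac xB\Big).$$
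Let $\psi(t)=g(t)+tg'(t)$, so that $C'(x)=\psi(x/B)$. Both costs are strictly convex, and $\hat C<C$ and $\hat C'<C'$ for $x>0$.

When the entrants serve a total mass $w$, each of their customers has congestion cost $g(w/W)$ without LTE-U and $h(w/W)$ with it, where
$$h(t)=(1-\alpha)g(t)+\alpha g(\lambda t),\qquad \lambda=\frac1{1-\beta}.$$
Define
$$u=g^{-1},\qquad v=h^{-1},\qquad \delta=u-v.$$
The functions $u$ and $v$ are increasing and concave. As in [1], the equivalent bandwidths are
$$B_e=\frac{B(B+\beta W)}{B+\beta(1-\alpha)W},\qquad W_e=(1-K)W,\qquad K=\frac{\alpha\beta}{1-\beta(1-\alpha)}.$$
They satisfy $1/B_e=\alpha/(B+\beta W)+(1-\alpha)/B$ and $1/(1-K)=1-\alpha+\alpha\lambda$. Jensen's inequality and a direct calculation give
$$v\le(1-K)u,\qquad B<B_e<B+KW. \tag{2}$$

Customers choose the lowest delivered price, which is the announced price plus the congestion cost. With at least two entrants, every entrant that serves customers in equilibrium announces price zero [1, Lemma 4.1], [2, Lemma 1]. At delivered price $y$, the incumbent therefore serves
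$$X(y)=D(y)-Wu(y)\qquad\text{or}\qquad \hat X(y)=D(y)-Wv(y).$$
Where these masses are nonnegative, its revenue is
$$R(y)=yX(y)-C(X(y))\qquad\text{or}\qquad \hat R(y)=y\hat X(y)-\hat C(\hat X(y)).$$

An equilibrium delivered price is any maximizer $d$ of $R$, or $\hat d$ of $\hat R$. We write $x=X(d)$, $w=Wu(d)$ and $\hat x=\hat X(\hat d)$. Revenue need not be concave, and our results apply to every choice of maximizers.

Customer surplus at delivered price $y$ is $CS(y)=\int_y^T D$. Social welfare is customer surplus plus revenue, so the welfare effect of LTE-U is
$$\Delta SW=\hat R(\hat d)-R(d)-\int_d^{\hat d}D(y)\,dy. \tag{3}$$

**Lemma 2.1.** *Equilibria exist in both cases, and the following hold.*

1. *We have $d,\hat d\in(0,T)$ and $x,\hat x>0$. The markups $M=d-C'(x)$ and $\hat M=\hat d-\hat C'(\hat x)$ are positive. For some slopes $s$ at $d$ and $\hat s$ at $\hat d$,*
$$x=M\big(s+Wu'(d)\big),\qquad \hat x=\hat M\big(\hat s+Wv'(\hat d)\big). \tag{4}$$
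2. *$\hat R(\hat d)>R(d)$.*
3. *As $W\to0$, all equilibria converge to the unique monopoly outcome $(x^*,d^*)$ at $W=0$, which also satisfies part 1.*

Appendix A contains the proof.

## III. Competition with Fixed $\alpha$ and $\beta$

### A. Social welfare

We begin with the first-order effect in a market with smooth demand.

**Lemma 3.1.** *Suppose $D$ is twice continuously differentiable near $d^*$. Put*
$$t=\frac{x^*}{B},\quad M=d^*-\psi(t),\quad s=-D'(d^*),\quad \chi=\frac{t\psi'(t)}{M},\quad \nu=-\frac{MD''(d^*)}{s}.$$
*With $\delta$ and $\delta'$ evaluated at $d^*$,*
$$\lim_{W\to0}\frac{\hat d-d}{W}=\frac{(1+\chi)\delta+M\delta'-\alpha\beta t\chi}{s(2+\chi+\nu)}, \tag{5}$$
$$\lim_{W\to0}\frac{\Delta SW}{W}=\frac{M\big[(1+\nu)\delta-M\delta'+\alpha\beta t\chi\big]}{2+\chi+\nu}+\alpha\beta t^2g'(t). \tag{6}$$

The calculation is in Appendix B. Only the term $-M\delta'$ in (6) can be negative. When $\delta'>0$, LTE-U makes WiFi traffic less responsive to price, which encourages the incumbent to restrict its output. The calculation in [1, Appendix F] holds WiFi traffic fixed in the incumbent's optimization and so omits this term, although it has the same order in $W$ as the others.

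The condition that controls this term is
$$\delta(y)/y\ \text{ is nonincreasing on }(0,\infty). \tag{$\star$}$$

**Theorem 3.1.** *Fix $g$, $\alpha$ and $\beta$.*

1. *Suppose $(\star)$ holds. Take any concave demand, any $B$ and $W$, and any equilibrium without LTE-U. Let $m=C'(x)/d\in(0,1)$, and let $k\ge1$ satisfy $tg''(t)\le(k-1)g'(t)$ on $[x/B,\,2u(T)]$. Then $\Delta SW>0$ whenever*
$$\frac wx\le\frac{m(1-m)}{4(k+1)}. \tag{7}$$
*In particular, $\Delta SW>0$ for all $W$ below a positive threshold that depends only on $D$, $g$ and $B$.*
2. *Suppose $(\star)$ fails. Then for every $B$ there is a linear demand for which $\Delta SW<0$ for all sufficiently small $W$.*
3. *Whether or not $(\star)$ holds, every concave demand has $\Delta SW<0$ whenever*
$$W\ge\max\left\{\frac{6B}{(1-\alpha)K},\ \frac{2D(T/2)}{u(T/2)}\right\}. \tag{8}$$

We prove this in Appendix C. Parts 1 and 2 show that $(\star)$ is exactly the hypothesis missing from [1, Theorem 4.4]. Inequality (7) involves only the market before adoption, so one check covers every pair $(\alpha,\beta)$ satisfying $(\star)$. A finite $k$ always exists. For a polynomial with nonnegative coefficients, it can be taken to be the degree.

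The argument for large $W$ in [1] passes to a limit in which the two welfare levels coincide. Part 3 gives a strict comparison at finite bandwidth.

The theorem also holds, with $B$ replaced by $\gamma B$, when LTE has spectral efficiency $\gamma\ge1$ as in [1, Section V]. The only other change in its proof is that $\alpha\beta$ becomes $\gamma\alpha\beta$ in (5) and (6).

### B. Customer surplus

According to [1, Theorems 4.1 and 4.2], LTE-U always reduces the mass of customers served and their surplus. This also depends on $\delta$.

**Theorem 3.2.** *Fix $g$, $\alpha$ and $\beta$.*

1. *If $y\delta(y)$ is nondecreasing and $\psi$ is convex, then $\hat d\ge d$ for every concave demand and all $B$ and $W$. Hence LTE-U never raises customer surplus.*
2. *If $y\delta(y)$ is not nondecreasing, then for every $B$ there is a linear demand for which LTE-U strictly raises customer surplus for all sufficiently small $W$.*

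Appendix D gives the proof. The two conditions on $\delta$ mirror each other. Condition $(\star)$ says that the elasticity $y\delta'/\delta$ is at most $1$, and the condition here says that it is at least $-1$.

The second case does occur. Take $\alpha=1/2$, $\beta=1/11$ and $g(t)=\max\{t,2t-1\}$. For $1\le y\le1.1$ we have $u(y)=(y+1)/2$ and $v(y)=(10y+5)/16$. Hence $y\delta(y)=y(3-2y)/16$, which is strictly decreasing there. Rounding the corner of $g$ slightly gives a smooth example.

## IV. Impact of $\alpha$ and $\beta$

We next ask which LTE-U parameters guarantee $(\star)$. For power congestion $g(t)=t^k$ with real $k\ge1$, the function $\delta$ is a multiple of $y^{1/k}$. Then $(\star)$ and the hypotheses of Theorem 3.2(1) hold for all $\alpha$ and $\beta$.

Sums of powers behave differently. Let $\mathcal G_n$ be the set of nonzero polynomials $\sum_{j=1}^n c_jt^j$ with all $c_j\ge0$, and put $\rho_j=1-\alpha+\alpha\lambda^j$.

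**Theorem 4.1.** *Let $n\ge2$.*

1. *Condition $(\star)$ holds for every $g\in\mathcal G_n$ if and only if*
$$\rho_n\le\rho_1^{\,n+1}. \tag{9}$$
*If (9) fails, then $g(t)=t+t^n$ violates $(\star)$.*
2. *For $n=2$, inequality (9) holds for all $\beta$ if and only if $\alpha\ge1/5$. For any fixed $\alpha$ and $\beta$, it fails for all large $n$.*
3. *Every $g\in\mathcal G_n$ satisfies the hypotheses of Theorem 3.2(1), for all $\alpha$ and $\beta$.*

The proof appears in Appendix E. Together with Theorem 3.1(2), this gives a polynomial counterexample to the small-$W$ statement of [1] for every $\alpha,\beta\in(0,1)$. A short duty cycle is not automatically the safer choice. With quadratic congestion, the guarantee can fail precisely when the duty cycle is below 20%.

## V. Impact of the Demand Function

Theorem 3.1 leaves a range of bandwidths between (7) and (8). For power congestion, the next result bounds the welfare effect from below at every bandwidth.

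**Theorem 5.1.** *Let $g(t)=t^k$ with real $k\ge1$, and let $D$ be a concave demand. The equilibria with and without LTE-U are unique. Take $d$ and $s$ as in (4), and define the linear demand $L(y)=D(d)-s(y-d)$. Then $D$ and $L$ have the same equilibrium without LTE-U, and*
$$\Delta SW(D)\ge\Delta SW(L).$$

Appendix F contains the proof. By (4), the pre-adoption equilibrium determines $s$. So $L$ is the worst case among all concave demands consistent with that equilibrium.

With linear congestion this worst case can be solved. For $s>0$, let
$$a=\frac1{s+W},\quad b=\frac1{s+B+W},\quad \hat a=\frac1{s+W_e},\quad \hat b=\frac1{s+B_e+W_e},$$
$$r=\frac{\hat b-b}{\hat a-a},\qquad \Gamma(W,s)=\frac{1-r}{1+r}+\frac s2\,(a+b+\hat a+\hat b)-2. \tag{10}$$

**Theorem 5.2.** *Let $g(t)=t$ and fix $B$, $\alpha$ and $\beta$.*

1. *For each $s>0$, the function $\Gamma(\cdot,s)$ is strictly decreasing and has a unique zero $W^*(s)>0$.*
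2. *For linear demand $D(y)=A-sy$, LTE-U raises welfare if $W<W^*(s)$ and lowers it if $W>W^*(s)$.*
3. *For any concave demand, LTE-U raises welfare if $W<W^*(s)$, where $s$ is the slope in (4) at that $W$.*

We prove this in Appendix G. By part 2, the bound in part 3 cannot be enlarged. The same appendix shows that, with linear demand and congestion, some pair $(\alpha,\beta)$ lowers welfare whenever $w/x>m(1-m)$. For $k=1$, the general bound (7) is therefore within a factor of 8 of the best bound that is uniform in $\alpha$ and $\beta$.

The single threshold in part 2 does not extend to all concave demands.

**Theorem 5.3.** *Let $g(t)=t$. For any $\alpha$, $\beta$ and $n\ge1$, there are a piecewise linear concave demand, a licensed bandwidth $B$ and values $W_1<\dots<W_{2n}$ such that LTE-U lowers welfare at $W_i$ for odd $i$ and raises it for even $i$.*

The construction is in Appendix H. At a kink of the demand curve, LTE-U can raise revenue without changing the delivered price. On the linear pieces of the construction, the price rises enough to outweigh the revenue gain.

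## VI. Numerical Results

Take $\alpha=\beta=1/2$, values also used in [1]. Then $\rho_n=(1+2^n)/2$, and Theorem 4.1 gives the following.

| Degree $n$ | $\rho_n$ | $\rho_1^{\,n+1}$ | Small-$W$ gain guaranteed on $\mathcal G_n$ |
|---|---|---|---|
| 2 | 2.5 | 3.375 | yes |
| 3 | 4.5 | 5.0625 | yes |
| 4 | 8.5 | 7.59375 | no |

Now let $g(t)=t$, $P(q)=1-q$ and $B=1$. Equation (6) gives $\Delta SW/W\to13/384$ as $W\to0$, in agreement with the closed form (15) in Appendix G. We have $\Gamma(0.38,1)\approx0.007$ and $\Gamma(0.40,1)\approx-0.009$, so the exact threshold is $W^*\approx0.39$.

The general bounds are conservative in this market. Inequality (7) covers $W$ up to about $0.009$, and (8) covers $W\ge36$.

## VII. Conclusion

For one incumbent facing several WiFi entrants, with smooth convex congestion, we found the exact condition under which LTE-U raises welfare for every concave demand when unlicensed spectrum is scarce. We gave explicit regions of gain under this condition, and explicit regions of loss without it. For linear congestion we obtained the sharp guarantee based on the pre-adoption equilibrium.

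We have not optimized the constants in (7) and (8). We also leave open whether linear demand gives a single threshold for nonlinear power congestion. Markets with one entrant or several incumbents would need a separate analysis.

## Appendix A: Proof of Lemma 2.1

The function $X$ is continuous and strictly decreasing, with a zero $\bar y\in(0,T]$. We have $R(0)<0$ and $R(\bar y)=0$, and $R>0$ just below $\bar y$. So maximizers exist, lie in $(0,\bar y)$ and give positive revenue.

At a maximizer, the one-sided derivatives satisfy
$$x+MX'_+(d)\le0\le x+MX'_-(d).$$
Since $x>0$ and $X'_+(d)<0$, the first inequality gives $M>0$. The two together give (4) for some $s\in[-D'_-(d),-D'_+(d)]$. The same argument applies with LTE-U and at $W=0$.

For part 2, note that $\hat X(d)>x>\hat X(T)$. Hence $\hat X(y)=x$ for some $y>d$, and $\hat R(y)=yx-\hat C(x)>R(d)$.

For part 3, the monopoly revenue $qP(q)-C(q)$ is strictly concave, so its maximizer is unique. The price $d^*$ is feasible for all small $W$. By continuity, any limit point of equilibrium prices as $W\to0$ earns at least as much monopoly revenue as $d^*$, and so equals $d^*$. ∎

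## Appendix B: Proof of Lemma 3.1

For small $W$, Lemma 2.1 shows that $d$ is near $d^*$ and is a zero of
$$F(y,W)=X(y)-\big(y-C'(X(y))\big)\big(-D'(y)+Wu'(y)\big).$$
Likewise, $\hat d$ is a zero of the corresponding function $\hat F$. Both functions are continuously differentiable near $(d^*,0)$.

At that point $x^*=Ms$, $\chi=sC''(x^*)$ and $\partial_W\hat C'(x^*)=-\alpha\beta tC''(x^*)$. Therefore
$$F_y=\hat F_y=-s(2+\chi+\nu)<0,$$
$$F_W=-(1+\chi)u-Mu',\qquad \hat F_W=-(1+\chi)v-Mv'-\alpha\beta t\chi.$$
The implicit function theorem gives (5).

Revenue has zero derivative in $y$ at $(d^*,0)$. So the derivatives of the two equilibrium revenues at $W=0$ are $-Mu$ and $-Mv+\alpha\beta t^2g'(t)$. By (3),
$$\lim_{W\to0}\frac{\Delta SW}{W}=M\delta+\alpha\beta t^2g'(t)-Ms\lim_{W\to0}\frac{\hat d-d}{W}.$$
Substituting (5) gives (6). ∎

## Appendix C: Proof of Theorem 3.1

### Part 1

If $\hat d\le d$, the claim follows from (3) and Lemma 2.1(2). So let $\hat d=(1+\eta)d$ with $\eta>0$. We show that the incumbent's output grows enough to offset this price increase.

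*Step 1: $\eta<1$.* By (4), $x/(1-m)=sd+Wd\,u'(d)$. Concavity gives $d\,u'(d)\le u(d)$, and (7) gives $2w\le mx$. Hence
$$sd\ge\frac{x}{1-m}-w\ge x+w.$$
Since $0<D(\hat d)\le x+w-sd\eta$, we get $\eta<1$.

*Step 2: comparing the first-order conditions.* Let $\phi(y)=u(y)-yu'(y)$ and $\hat\phi(y)=v(y)-yv'(y)$. Condition $(\star)$ says that $\hat\phi\le\phi$. With $\hat m=\hat C'(\hat x)/\hat d$, equation (4) becomes
$$x\Big(1+\frac1{1-m}\Big)=D(d)+sd-W\phi(d),$$
$$\hat x\Big(1+\frac1{1-\hat m}\Big)=D(\hat d)+\hat s\hat d-W\hat\phi(\hat d).$$

For $y\in[d,\hat d]$, the load $t=u(y)$ lies in $[x/B,u(T)]$, because $g(x/B)<d$. Convexity gives $g'(t)\ge y/t$, so
$$\phi'(y)=\frac{yg''(t)}{g'(t)^3}\le\frac{(k-1)y}{t\,g'(t)^2}\le(k-1)\frac{u(y)}{y}\le(k-1)\frac{u(d)}{d}.$$
Thus $W\hat\phi(\hat d)\le W\phi(\hat d)\le W\phi(d)+(k-1)w\eta$. Using (1), we obtain
$$\hat x\Big(1+\frac1{1-\hat m}\Big)\ge x\Big(1+\frac1{1-m}\Big)-(k-1)w\eta. \tag{11}$$

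*Step 3: a lower bound on $\hat x$.* Put
$$\zeta=\frac{w\eta}{(1-m)x},\qquad x_1=(1+\zeta)x.$$
By (7), $(k+1)\zeta\le m\eta/4$. In particular, $x_1/B\le2u(T)$. On $[x/B,x_1/B]$ we have
$$t\psi'(t)=2tg'(t)+t^2g''(t)\le(k+1)tg'(t)\le(k+1)\psi(t).$$
Integrating this inequality and using $\eta<1$ gives
$$\frac{\hat C'(x_1)}{\hat d}\le\frac{m(1+\zeta)^{k+1}}{1+\eta}\le\frac{me^{\eta/4}}{1+\eta}\le\frac{m(1+\eta/2)}{1+\eta}\le m\Big(1-\frac\eta4\Big)=:m_1. \tag{12}$$
Also,
$$\frac1{1-m}-\frac1{1-m_1}\ge\frac{m\eta}{4(1-m)}\ge\frac{(k+1)\zeta}{1-m}.$$

Suppose that $\hat x<x_1$. Then $\hat m\le m_1$, and so
$$\begin{aligned}\frac{\hat x}{x}\Big(1+\frac1{1-\hat m}\Big)&<1+\frac1{1-m_1}+\frac{2\zeta}{1-m}\\&\le1+\frac1{1-m}-\frac{(k-1)\zeta}{1-m}\\&\le1+\frac1{1-m}-(k-1)\frac{w\eta}{x}.\end{aligned}$$
This contradicts (11). Hence $\hat x\ge x_1$.

*Step 4: welfare.* The loss of customer surplus is at most $(x+w)\eta d$, and $\hat C(x)<C(x)$. Therefore
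$$\Delta SW>\int_x^{\hat x}\big(\hat d-\hat C'(q)\big)\,dq-w\eta d.$$
The integrand is positive because $\hat M>0$. By (12), it is at least $(1-m)d$ on $[x,x_1]$. The integral is thus at least $\zeta x(1-m)d=w\eta d$, and $\Delta SW>0$.

Finally, let $W\to0$. Then $w\to0$, $x\to x^*>0$ and $m\to C'(x^*)/d^*\in(0,1)$. One value of $k$ works on all of $[x^*/(2B),2u(T)]$, so (7) holds for all small $W$. None of these quantities involves $\alpha$ or $\beta$.

### Part 2

Choose $y_0$ with $y_0\delta'(y_0)>\delta(y_0)$. As $t\to0$ we have $\psi(t)\to0$, since $\psi(t)\le g(2t)$. For $t$ small enough that $\psi(t)<y_0$, consider the linear demand
$$D_t(y)=Bt\Big(1-\frac{y-y_0}{y_0-\psi(t)}\Big). \tag{13}$$
The monopoly first-order condition holds at $x^*=Bt$ and $d^*=y_0$. By strict concavity of the monopoly revenue, this is the monopoly outcome. Also $\nu=0$.

The positive function $\psi'$ is integrable near zero, so $t\psi'(t)\to0$ along some sequence $t\to0$. Along this sequence $M\to y_0$, $\chi\to0$ and $t^2g'(t)\to0$. The right side of (6) therefore tends to
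$$\tfrac12\,y_0\big(\delta(y_0)-y_0\delta'(y_0)\big)<0.$$
Fix a $t$ at which (6) is negative. Under $D_t$, we have $\Delta SW<0$ for all small $W$.

### Part 3

Let $\bar B=B/(1-\alpha)$ and $\theta=1-K/2\in(1/2,1)$. Define $d_0<d_1$ by
$$D(d_0)=Wu(d_0),\qquad D(d_1)=\theta Wu(d_1).$$
By (8), $\bar B\le KW/6$ and $d_1\le T/2$. Without LTE-U we have $d<d_0$, so welfare exceeds $CS(d_0)$.

With LTE-U, convexity gives $\hat C(q)\ge qg(q/\bar B)$. Since revenue is positive, $\hat x<\bar Bu(\hat d)$. By (2),
$$D(\hat d)\le\big(\bar B+(1-K)W\big)u(\hat d)\le\theta Wu(\hat d),$$
and so $\hat d\ge d_1$. Because $CS(d_1)-CS(\hat d)\ge\hat x(\hat d-d_1)$, welfare with LTE-U is at most
$$CS(d_1)+\hat x\big(d_1-g(\hat x/\bar B)\big)\le CS(d_1)+\bar Bu(d_1)d_1.$$
The last inequality holds because the term in parentheses is negative when $\hat x>\bar Bu(d_1)$.

It remains to bound $CS(d_0)-CS(d_1)$ from below. Put $z=d_0/d_1$. Concavity of $D$ and $u$, together with $d_1\le T/2$, gives
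$$\theta=\frac{D(d_1)}{D(d_0)}\cdot\frac{u(d_0)}{u(d_1)}\ge\frac{T-d_1}{T-d_0}\,z\ge\frac z{2-z}.$$
Hence $1-z\ge(1-\theta)/(1+\theta)$, and
$$\begin{aligned}CS(d_0)-CS(d_1)&\ge D(d_1)(d_1-d_0)\ge\frac{\theta(1-\theta)}{1+\theta}Wu(d_1)d_1\\&\ge\frac{KW}6u(d_1)d_1\ge\bar Bu(d_1)d_1.\end{aligned}$$
Welfare with LTE-U is therefore at most $CS(d_0)$, and $\Delta SW<0$. ∎

## Appendix D: Proof of Theorem 3.2

For part 1, suppose that $\hat d<d$ and let $y\in[\hat d,d]$. Write $X$ and $\hat X$ for their values at $y$. Then $X>0$ and $\hat X\le\hat x$, so $\hat M(y):=y-\hat C'(\hat X)$ lies in $(0,y)$. Convexity of $\psi$ gives
$$g(\hat X/B_e)\le\psi(\hat X/B_e)\le\hat C'(\hat X)<y.$$
Thus $\hat X/B_e<u(y)$. By (2),
$$X\le\hat X-KWu(y)\le\hat X-(B_e-B)\frac{\hat X}{B_e}=\frac{B\hat X}{B_e}.$$
It follows that $C'(X)\le\psi(\hat X/B_e)\le\hat C'(\hat X)$.

The function $\hat R-R$ is Lipschitz on $[\hat d,d]$, and almost everywhere
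$$(\hat R-R)'(y)=W\big(\delta(y)+\hat M(y)\delta'(y)\big)-X'(y)\big(\hat C'(\hat X)-C'(X)\big).$$
The first term is positive because $\delta>0$, $\delta+y\delta'\ge0$ and $0<\hat M(y)<y$. The remaining term is nonnegative because $X'<0$. Hence $\hat R(d)-\hat R(\hat d)>R(d)-R(\hat d)\ge0$, which contradicts the optimality of $\hat d$.

For part 2, choose $y_0$ with $\delta(y_0)+y_0\delta'(y_0)<0$. Use the demands (13) and the sequence of loads from Appendix C. The numerator of (5) tends to this negative number. So for a suitable $t$, we have $\hat d<d$ for all small $W$. ∎

## Appendix E: Proof of Theorem 4.1

Fix $g\in\mathcal G_n$ and $y>0$. Write $u=u(y)$, $v=v(y)$ and $\theta=v/u$. By (2), $\theta\le1/\rho_1$. Put $\pi_j=c_ju^j/y$. The identities $g(u)=h(v)=y$ give
$$\sum_j\pi_j=\sum_j\pi_j\rho_j\theta^j=1.$$
Define
$$E=\frac{ug'(u)}y=\sum_jj\pi_j,\qquad \hat E=\frac{vh'(v)}y=\sum_jj\pi_j\rho_j\theta^j,$$
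so that $y\delta'(y)=u/E-v/\hat E$.

The function $j\mapsto\rho_j\theta^j-1$ is convex on $[0,\infty)$ and vanishes at zero. Hence $(\rho_j\theta^j-1)/j$ is nondecreasing. There is therefore a $j_0$ with $(j-j_0)(\rho_j\theta^j-1)\ge0$ for $j=1,\dots,n$. Summing with weights $\pi_j$ gives $\hat E\ge E$. Thus
$$\delta+y\delta'=u(1+1/E)-v(1+1/\hat E)\ge0.$$
Since $\psi(t)=\sum_j(j+1)c_jt^j$ is convex, part 3 follows.

Now assume (9). The function $j\mapsto\rho_j/\rho_1^j$ is convex and equals $1$ at $j=0$ and $j=1$, so it is nondecreasing for $j\ge1$. Hence $\rho_j\le\rho_1^{j+1}$ for $1\le j\le n$, and
$$\theta(\hat E-1)=\sum_j(j-1)\pi_j\rho_j\theta^{j+1}\le E-1.$$
Together with $\hat E\ge E\ge1$, this gives $v(1-1/\hat E)\le u(1-1/E)$. That is $y\delta'\le\delta$, which is $(\star)$.

Conversely, take $g(t)=t+t^n$, so that $h(t)=\rho_1t+\rho_nt^n$. Inverting near zero gives
$$\frac{\delta(y)}y=1-\frac1{\rho_1}+\Big(\frac{\rho_n}{\rho_1^{n+1}}-1\Big)y^{n-1}+o(y^{n-1}).$$
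If (9) fails, this exceeds its limit at zero for small $y>0$, so $(\star)$ fails. This proves part 1.

For part 2, put $z=\alpha(\lambda-1)$, which ranges over $(0,\infty)$ as $\beta$ varies. Then $\rho_1=1+z$ and $\rho_2=1+2z+z^2/\alpha$. For $n=2$, inequality (9) becomes
$$1/\alpha\le3+z+1/z,$$
and the right side has minimum $5$. Finally, $\lambda>\rho_1$ implies that $\rho_n/\rho_1^{n+1}\to\infty$ as $n\to\infty$. ∎

## Appendix F: Proof of Theorem 5.1

Here $yu'(y)=u(y)/k$ and $yv'(y)=v(y)/k$. So (4) is equivalent to
$$x\Big(\frac1{1-C'(x)/d}+\frac1k\Big)=\frac{D(d)+sd}k+\Big(1-\frac1k\Big)sd, \tag{14}$$
and likewise with hats. Where $x$ and the markup are positive, the left side increases in $x$ and decreases in $d$. Along $x=X(d)$ it is therefore strictly decreasing in $d$. The right side is nondecreasing in $d$ by (1). So (14) has only one such solution, and the equilibrium is unique in each case. The same $d$ solves (14) for $L$, so the two demands have the same equilibrium without LTE-U.

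Let $x_L$, $d_L$ and $M_L$ be the incumbent's mass, the delivered price and the markup under $L$ with LTE-U. Theorem 3.2 gives $\hat d\ge d$ and $d_L\ge d$.

We claim that $\hat d\le d_L$. If $\hat d>d_L$, then $D\le L$ gives $\hat x<x_L$. The left side of the LTE-U version of (14) is then smaller under $D$ than under $L$. By (1), $\hat s\ge s$ and $D(\hat d)+\hat s\hat d\ge D(d)+sd=L(d_L)+sd_L$, so the right side is at least as large. This contradiction proves the claim.

Put $\tau=d_L-\hat d\ge0$ and $\xi=x_L-\hat x$. By convexity of $\hat C$, the LTE-U revenue under $L$ minus that under $D$ is at most $x_L\tau+\xi\hat M$. Also $\int_{\hat d}^{d_L}L\ge x_L\tau$. Equation (3) then gives
$$\Delta SW(D)-\Delta SW(L)\ge\int_d^{\hat d}(L-D)\,dy-\xi\hat M.$$
This is nonnegative if $\xi\le0$, so assume that $\xi>0$.

Let $G=L(\hat d)-D(\hat d)$ and $\sigma=s+Wv'(d_L)$. Since $L-Wv$ is convex,
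$$G=L(\hat d)-Wv(\hat d)-\hat x\ge\xi+\sigma\tau>0.$$
We also have
$$L(y)-D(y)\ge G-(\hat s-s)(\hat d-y).$$
The left side is nonnegative and vanishes at $d$. Hence $\hat s>s$, the right side has its zero in $[d,\hat d]$, and
$$\int_d^{\hat d}(L-D)\,dy\ge\frac{G^2}{2(\hat s-s)}.$$

Finally, $x_L>\hat x$ gives $\hat M\ge M_L-\tau$. Using (4), $v'(\hat d)\ge v'(d_L)$ and $x_L=M_L\sigma$, we find
$$0<\hat M(\hat s-s)\le\hat x-\hat M\sigma\le\sigma\tau-\xi\le G-2\xi.$$
Thus $G>2\xi$ and $\hat s-s\le G/\hat M$. The integral is at least $G\hat M/2\ge\xi\hat M$, as required. ∎

## Appendix G: Proof of Theorem 5.2

Put $\kappa=\beta(1-\alpha)$ and $\mu=b/a=(s+W)/(s+B+W)$. We have
$$\frac{B+W-B_e-W_e}{W-W_e}=\frac{\kappa(B+W)}{B+\kappa W}.$$
Multiplying by $b\hat b/(a\hat a)$ gives
$$r=\kappa\mu\left[\frac{B+\kappa W}{B+W}+\frac{B+\beta W}{B+W}\cdot\frac{B}{s+W_e}\right]^{-1}.$$
As $W$ grows, $\mu$ increases and both terms in the bracket decrease. So $r$ is positive and increasing. Since $a$, $b$, $\hat a$ and $\hat b$ all decrease, $\Gamma$ is strictly decreasing.

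As $W\to0$, we have $\mu\to\mu_0=s/(s+B)$ and $r\to\kappa\mu_0^2$. Hence
$$\Gamma\to\mu_0-\frac{2\kappa\mu_0^2}{1+\kappa\mu_0^2}>\mu_0-\frac{2\mu_0^2}{1+\mu_0^2}\ge0.$$
As $W\to\infty$, we have $\limsup\Gamma\le-1$. This proves part 1.

For $D(y)=A-sy$, the incumbent without LTE-U maximizes $ax(A-x)-x^2/B$. This gives
$$x=\frac{ABb}2,\qquad d=\frac{A(a+b)}2,\qquad R(d)=\frac{A^2(a-b)}4.$$
With LTE-U, the same formulas hold with $B_e$, $\hat a$ and $\hat b$. Substituting in (3),
$$\Delta SW=\frac{A^2}4\,(\hat a-a+\hat b-b)\,\Gamma(W,s). \tag{15}$$
The factor multiplying $\Gamma$ is positive, so part 2 follows. Part 3 follows from part 2 and Theorem 5.1.

For the remark after the theorem, take $\alpha=\varepsilon^2$ and $\beta=1-\varepsilon$, and let $\varepsilon\to0$. Then $\kappa\to1$, $W_e\to W$, $B_e\to B$ and $r\to\mu^2$. Since $W(a+b)=(1-\mu)w/x$,
$$\Gamma\to(1-\mu)\Big(\frac{\mu(1-\mu)}{1+\mu^2}-\frac wx\Big).$$
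Here $m=2\mu/(1+\mu)$, so $m(1-m)=2\mu(1-\mu)/(1+\mu)^2\ge\mu(1-\mu)/(1+\mu^2)$. The limit is therefore negative whenever $w/x>m(1-m)$. ∎

## Appendix H: Proof of Theorem 5.3

First consider the limiting problem $B=\infty$, in which the incumbent has no congestion. It maximizes the strictly concave function $y(D(y)-Vy)$, where $V=W$ without LTE-U and $V=(1-K)W$ with it. A price $y$ is optimal exactly when
$$D(y)/y-s=2V\quad\text{for some slope }s\text{ at }y. \tag{16}$$

Choose $0=W_0<W_1<\dots<W_{2n}<1/2$ with $W_{i-1}\le(1-K)W_i$. Set $D(y)=2-y$ on $[1,2]$ and $y_0=s_0=1$. We extend $D$ toward lower prices while maintaining $D(y_i)/y_i-s_i=2W_i$.

- For odd $i$, set $s_i=s_{i-1}$ and extend $D$ with derivative $-s_i$ until this identity holds at some $y_i<y_{i-1}$. Such a point exists because $D(y)/y$ increases to infinity as $y$ decreases to zero.
- For even $i$, create a kink by setting $y_i=y_{i-1}$ and $s_i=s_{i-1}-2(W_i-W_{i-1})$.

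Finally, extend $D$ to zero with derivative $-s_{2n}$. The $s_i$ are nonincreasing and at least $1-2W_{2n}>0$, so $D$ is a concave demand.

At $W=W_i$, both values of $V$ lie in $[W_{i-1},W_i]$. If $i$ is even, (16) gives $d=\hat d=y_i$, and so $\Delta SW=KW_iy_i^2>0$.

If $i$ is odd, both prices lie on the same piece $D(y)=A-s_iy$. On this piece the optimal price is $y=A/(2(s_i+V))$ and the revenue is $Ay/2$. Thus $\hat d>d$ and $D>A/2$ on $[d,\hat d]$, so
$$\Delta SW=\int_d^{\hat d}\big(A/2-D(y)\big)\,dy<0.$$

For finite $B$, each revenue function differs from its limit by at most $D(0)^2/B$. The limiting maximizers are unique, so equilibrium prices and welfare converge as $B\to\infty$. All $2n$ strict inequalities therefore hold for a sufficiently large finite $B$. ∎
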